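# What It Costs to Doubt an Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns through an exact abstraction with $X$ states has regret of order $\sqrt{XAK}$ over $K$ episodes, against $\sqrt{SAK}$ on the $S$ ground states. If the abstraction is wrong, its regret can be linear, and its abstract data need not show it. We determine what protection against this failure costs, up to logarithms and powers of the horizon. Between these rates and linear regret, regret $B_0$ under an exact abstraction is compatible with worst-case regret $B_1$ if and only if $B_0B_1\gtrsim K\,(AC+\min\{S,A\sqrt{CS}\})$, where $C$ is the state coverability of the MDP. Black-box model selection needs $B_0B_1\gtrsim KSA$. Protection is therefore free when $C\le X$. A single agent then attains the smaller of the abstract and the ground regret bounds without knowing the abstraction's error. The agent tests ground Bellman residuals with too few samples to estimate them. The same test selects among nested decoders of a block MDP with regret of order $\sqrt{X^\dagger AK}$, where the number $X^\dagger$ of latent states is unknown.

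## 1 Introduction

An abstraction is a hypothesis that certain states need not be told apart. An agent profits from it by skipping the experiments that would tell them apart, and these are the experiments that could refute it. An agent that doubts its abstraction must give back part of the profit. We ask how large that part is.

Kandemir and Çelikok (2026) supply the two facts that lead to this question. First, an optimistic agent acting through an abstraction $\phi$ has regret of order $\epsilon_{\rm rep}K+\sqrt{XAK}$, where the representation scale $\epsilon_{\rm rep}$ measures the error of $\phi$. They compute the crossover horizon beyond which ground learning has the better guarantee. That horizon depends on $\epsilon_{\rm rep}$, which the agent does not know. Second, a wrong abstraction can generate labels that fit it perfectly. To find the crossover, the agent must therefore examine ground states, including those behind actions that its abstraction says are bad.

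The theory of model selection suggests that this is expensive. Generic methods that combine an abstract and a ground learner give regrets whose product is $SAK$ (Agarwal et al., 2017; Pacchiano et al., 2020). Trade-offs of this form cannot be improved for bandits (Lattimore, 2015) or for general policy classes (Marinov and Zimmert, 2021). In those lower bounds, detecting a better policy is as hard as finding it. For a partition of the states, however, detection can be much easier.

> *How much regret must an agent pay when its abstraction is right, in order to be safe when its abstraction is wrong?*

The answer depends on how precisely the agent can steer the ground state. This is measured by the state coverability $C\in[1,S]$, and it enters through the *audit number*

$$D:=AC+\min\{S,\;A\sqrt{CS}\}.\tag{1}$$

Table 1 lists the results. The proofs are in the appendix.

**Table 1.** Leading terms of the regret, without logarithms and powers of $H$. The agent chooses the worst-case budget $B\ge\sqrt{SAK}$. Appendix A gives the sources of the known rows.

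| # | Agent | $\phi$ exact | Worst case | Status |
|---|---|---|---|---|
| | *One abstraction* | | | |
| 1 | UCBVI on $\phi$ | $\sqrt{XAK}$ | $K$ | known |
| 2 | UCBVI on the ground states | $\sqrt{SAK}$ | $\sqrt{SAK}$ | known |
| 3 | black-box combination | $\sqrt{XAK}+SAK/B$ | $B$ | known |
| 4 | auditing agent | $\sqrt{XAK}+DK/B$ | $B$ | new, Thm. 1 |
| 5 | any agent | $\Omega(DK/B)$ | $B$ | new, Thm. 2 |
| | *Nested decoders of a block MDP* | | | |
| 6 | black-box selection | | $X^\dagger\sqrt{AK}$ or $\sqrt{X^\dagger A}\,K^{2/3}$ | known |
| 7 | nested auditing agent | | $\sqrt{X^\dagger AK}$ | new, Thm. 3 |

*Doubt is free when the ground state is hard to steer.* If $C\le X$, one agent has regret of order $\min\{\epsilon_{\rm rep}K+\sqrt{XAK},\sqrt{SAK}\}$. It knows neither $\epsilon_{\rm rep}$ nor $C$, and it needs no separation between right and wrong abstractions. The condition holds in every block MDP with at most $X$ latent states, whatever its decoder.

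*Control makes doubt expensive.* An agent that can reach many disjoint regions must check each of them. With two actions, the product of the two regrets must be at least of order $K\sqrt{CS}$. The black-box trade-off is optimal only when $C$ is of order $S$.

*The number of latent states need not be known.* Given nested abstractions that include the decoder of a block MDP, an agent attains the rate of one that is told the decoder. Theorem 2 shows that this fails for exact abstractions in general.

## 2 Episodic Control with an Abstraction in Doubt

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, a kernel $P^*$, a reward $R^*:\mathcal S\times\mathcal A\to[0,1]$, and a fixed start state $s_1$. The agent knows neither $P^*$ nor $R^*$, and it observes ground states and rewards. Policies may randomise and use the history of the episode.

We write $v^\pi$ for the value of $\pi$ at $s_1$, $v^*$ for the optimal value, and $\Delta(\pi):=v^*-v^\pi$. The regret is $\mathfrak R_K:=\sum_{k\le K}\Delta(\pi^k)$. The occupancy $d^\pi_h(s,a)$ is the probability that $\pi$ visits $s$ and plays $a$ at step $h$. We set $d_h(s):=\sum_ad_h(s,a)$ and $\langle d,f\rangle:=\sum_{h,s,a}d_h(s,a)f_h(s,a)$.

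An abstraction is a map $\phi$ from $\mathcal S$ onto a set of $X$ labels. Its blocks are the preimages of the labels.

**Definition 1 (Representation scale; Kandemir and Çelikok, 2026).** Consider two states of the same block under the same action. Let $\eta_R$ be the largest difference between their rewards, and $\eta_P$ the largest $\ell_1$ distance between the laws of their next labels. Then $\epsilon_{\rm rep}:=H\eta_R+\frac12H^2\eta_P$, and $\phi$ is *exact* if $\epsilon_{\rm rep}=0$.

**Definition 2 (State coverability; cf. Xie et al., 2023).** $C:=\max_{h\le H}\sum_s\max_\pi d^\pi_h(s)$.

Comparison with the uniformly random policy gives $C\le\min\{S,A^{H-1}\}$. Since $C\le S$, Eq. (1) gives $D\le2A\sqrt{CS}\le2SA$.

*Conventions.* Let $\delta\in(0,1)$ and $\iota:=\lceil c_0\ln(SAHK/\delta)\rceil$, with $c_0$ a large absolute constant. We write $x\lesssim y$ if $x\le c_1(H\iota)^{c_1}y$ for an absolute constant $c_1$. An event holds *with high probability* if it fails with probability at most $e^{-\iota}$ times a fixed polynomial in $S,A,H,K,\iota$. Each proof uses polynomially many such events. For large $c_0$, they hold together with probability at least $1-\delta/2$.

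*The baseline.* We use one external regret bound. By Kandemir and Çelikok (2026, Thm. 1(a)), UCBVI-CH (Azar et al., 2017), run on the labels of $\phi$ with empirical rewards, satisfies with probability at least $1-\delta$

$$\mathfrak R_K\le\mathcal O\big(\epsilon_{\rm rep}K+H\iota\sqrt{XAHK}+H^2X^2A\,\iota\,(H+\iota)\big)\lesssim\epsilon_{\rm rep}K+\sqrt{XAK}+X^2A.\tag{2}$$

We call this agent UCBVI on $\phi$. With $\phi$ the identity, it is the ground learner, with regret $\lesssim\sqrt{SAK}+S^2A$.

## 3 The Price of Doubt

### 3.1 The Frontier

**Theorem 1 (The auditing agent).** Let $B\ge\sqrt{SAK}$. Some agent that is given $\phi$, $B$, $K$ and $\delta$ has, on every MDP and with probability at least $1-\delta$,

$$\mathfrak R_K\lesssim\min\Big\{B,\;\;\epsilon_{\rm rep}K+\sqrt{XAK}+\frac{DK}{B}\Big\}+S^2A.$$

The term $DK/B$ is the premium paid for capping the regret at $B$. No agent pays less.

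**Theorem 2 (The premium is necessary).** Let $C$ be an integer with $4\le C\le S/6$, and define $D$ by Eq. (1). Let $H\ge2\lceil\log_AC\rceil+6$ and $H\sqrt{SAK}\le B\le HK/512$. There are a family of MDPs with state coverability at most $C$, and an abstraction with at most $\lceil\log_AC\rceil+5$ blocks that is exact for one member $\mathcal M_0$, with the following property. Every agent with $\mathbb E\mathfrak R_K\le B$ on the whole family has

$$\mathbb E_{\mathcal M_0}\mathfrak R_K\ge2^{-28}H^2DK/B.$$

Fix $S,X,A,H,K$ and a bound $C$ on the state coverability. Call $(B_0,B_1)$ *attainable* if, for every abstraction with at most $X$ blocks, some agent has expected regret at most $B_1$ on all these MDPs and at most $B_0$ on those for which the abstraction is exact.

**Corollary 1 (The frontier).** Let $C$, $H$ and $B_1=B$ be as in Theorem 2. Let $X\ge\lceil\log_AC\rceil+5$, $K\ge S^4A$ and $B_0\ge\sqrt{XAK}$.

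- (a) If $B_0B_1\ge DK$, then $(B_0,B_1)$ is attainable after multiplication by a polynomial in $H$ and $\ln(SAK)$.
- (b) If $B_0B_1<2^{-28}H^2DK$, then $(B_0,B_1)$ is not attainable.

Part (a) is Theorem 1 with $\delta=1/K$, since $S^2A\le\sqrt{AK}$ and $D$ increases with $C$. Part (b) is Theorem 2.

The rates $\sqrt{XAK}$ and $\sqrt{SAK}$ are thus compatible exactly when $D\lesssim A\sqrt{XS}$. This happens in two regimes. Either $C\lesssim X$, or there are many actions, $A\gtrsim\sqrt{S/X}$, and $C\lesssim\sqrt{XS}$. In both, the choice $B=\sqrt{SAK}$ gives

$$\mathfrak R_K\lesssim\min\big\{\epsilon_{\rm rep}K+\sqrt{XAK},\;\sqrt{SAK}\big\}+S^2A,$$

whose leading term is the guarantee of an agent that knows the crossover horizon.

### 3.2 Auditing Bellman Residuals

Let $Q_h:\mathcal S\times\mathcal A\to[0,H-h+1]$, $V_h:=\max_aQ_h(\cdot,a)$ and $V_{H+1}:=0$. The *gap* and the ground *residual* of $Q$ are

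$$g_h(s,a):=V_h(s)-Q_h(s,a),\qquad e_h(s,a):=R^*(s,a)+(P^*V_{h+1})(s,a)-Q_h(s,a).$$

**Definition 3.** $Q$ is *$\alpha$-certified* if $\langle d^\pi,|e|\rangle\le\frac14(\alpha+\Delta(\pi))$ for every ground policy $\pi$.

The definition tolerates large residuals where only bad policies go. The function $Q\equiv0$ is $4H$-certified.

**Lemma 1.** If $Q$ is $\alpha$-certified, then $|V_1(s_1)-v^*|\le\alpha/4$, and every $\pi$ satisfies

$$\langle d^\pi,g\rangle\le\tfrac12\alpha+\tfrac54\Delta(\pi),\qquad\Delta(\pi)\le\tfrac23\alpha+\tfrac43\langle d^\pi,g\rangle.$$

Our main tool is a procedure, called a *phase* and specified in Appendix B. It takes $(Q,\alpha)$ and either raises an alarm or returns a function $Q'$ that is constant on the blocks of $\phi$.

**Proposition 1 (One phase).** Let $Q$ be $\alpha$-certified, with $K^{-1/2}\le\alpha\le4H$. With high probability, the following hold.

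- (a) Every policy played in the phase has $\Delta(\pi)\le6\alpha$.
- (b) The number of episodes in the phase is
$$\lesssim\frac{D+A\sqrt{XS}+SA\min\{1,\epsilon_{\rm rep}/\alpha\}}{\alpha^2}+\frac{S^2A}{\alpha}.$$
- (c) If the phase returns $Q'$, then $Q'$ is $\alpha/2$-certified.
- (d) If the phase raises an alarm, then $\alpha\le12000\,\iota^2\epsilon_{\rm rep}$.

Part (c) holds however wrong $\phi$ is. When $\phi$ is right, part (b) can be far below the $SA/\alpha^2$ episodes of ground learning.

*The auditing agent.* The agent starts from $Q\equiv0$ and $\alpha=4H$.

1. While $\alpha>B/K$, it runs a phase and replaces $(Q,\alpha)$ by $(Q',\alpha/2)$. After an alarm it goes to stage 3.
2. It sets $\bar v:=V_1(s_1)+\alpha/4$ and runs UCBVI on $\phi$. With $Y_k$ the return of episode $k$, it goes to stage 3 once the sum of $\bar v-Y_k$ over this stage exceeds $B+H\sqrt{K\iota}$.
3. It runs the ground learner for the remaining episodes.

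*Proof overview.* Suppose that a policy spreads evenly over $u$ states whose residuals are $\pm\alpha$. Estimating these residuals takes about $u/\alpha^2$ episodes, whereas a sum of squares detects them after about $\sqrt u/\alpha^2$. Checking $C$ groups of $S/C$ states therefore takes $\sqrt{CS}/\alpha^2$ episodes, each with regret of order $\alpha$.

Three difficulties remain in a general MDP. The occupancies are unknown, so we first learn them within a constant factor, using near-optimal policies only. The supports of different policies overlap, so we pack disjoint reachable groups at every scale and sample among them. Finally, the residuals do not vanish even for a good abstraction. We therefore use the sum of squares only as a screen, and inspect a group in full when the screen fires. The cost of these inspections is absorbed by $\epsilon_{\rm rep}K+\sqrt{XAK}$.

## 4 Nested Abstractions

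A *block MDP with latent rewards* (Du et al., 2019) has a decoder $\phi^\dagger$ onto $X^\dagger$ latent states. Its reward depends only on $(\phi^\dagger(s),a)$, and

$$P^*(s'\mid s,a)=P^{\rm lat}\big(\phi^\dagger(s')\mid\phi^\dagger(s),a\big)\,\mathbf A^*\big(s'\mid\phi^\dagger(s')\big),$$

where each emission $\mathbf A^*(\cdot\mid x)$ is supported on the block of $x$. For $h\ge2$, every policy has $d^\pi_h(s)\le\mathbf A^*(s\mid\phi^\dagger(s))$. Hence $C\le X^\dagger$ (Xie et al., 2023), which is the condition under which doubt is free.

**Theorem 3 (Selection among nested decoders).** Let the agent be given a sequence of abstractions, each refining the previous one, that contains the decoder of a block MDP with latent rewards. Some agent that does not know which member is the decoder has, with probability at least $1-\delta$,

$$\mathfrak R_K\le\mathrm{poly}\big(H,\ln(AK/\delta)\big)\Big(\sqrt{X^\dagger AK}+(X^\dagger)^4A\Big).$$

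The bound involves neither $S$ nor the number or sizes of the other candidates. It has the form that Foster et al. (2020) asked for in contextual bandits, and that Marinov and Zimmert (2021) ruled out for general nested classes.

The block structure cannot be weakened to exactness. Take Theorem 2 with $C=\lfloor S/6\rfloor$, and the sequence formed by its abstraction and the identity. An agent with worst-case regret of order $\sqrt{SAK}$ then also pays order $\sqrt{SAK}$ on $\mathcal M_0$, where the first candidate is exact and has $\mathcal O(\ln S)$ blocks.

## 5 Conclusion

Capping the damage of a wrong abstraction at $B$ costs regret of order $DK/B$ when the abstraction is right. The cost is absorbed by the abstract learning rate when $C\le X$, and it reaches the black-box cost when the agent can steer to every ground state.

We have not optimised the powers of $H$ or the lower-order terms, and the frontier is matched only for $K\ge S^4A$. The audit searches over sets of states, and we do not know whether it can run in polynomial time. Candidate sets that are not nested also remain open.

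## 6 AI Disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## Appendix A. Further Related Work

*Model selection.* Rows 1 and 2 of Table 1 are Eq. (2). Given learners with regret $\sqrt{c_jK}$, corralling and regret balancing attain $\max\{z,c_j/z\}\sqrt K$ for a chosen $z$ (Agarwal et al., 2017; Pacchiano et al., 2020; Marinov and Zimmert, 2021). This gives row 3 and the first entry of row 6. The second entry is due to Lee et al. (2021). Better rates are known when $v^*$ is given (Abbasi-Yadkori et al., 2020; Lee et al., 2021) or the classes are separated (Ghosh and Chowdhury, 2022).

The closest idea to our upper bound is that of Foster et al. (2019). They test a linear contextual bandit model with a quadratic statistic that converges faster than the model can be learned, and obtain regret of order $K^{2/3}$ under an eigenvalue condition. Our lower bound uses the safe action of Lattimore (2015), as do Zhu and Nowak (2022). Its term $AC$ is their argument placed in an MDP. Its term $\min\{S,A\sqrt{CS}\}$ uses random signs in the manner of Paninski (2008), against an adaptive sampler.

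*Selecting abstractions.* Maillard et al. (2013) and Ortner et al. (2014) select representations online, with bounds that involve the sizes of all candidates. Jiang et al. (2015) compete with the best of several nested abstractions on a given data set, where exploration is not charged.

*Techniques.* Estimating occupancies within a constant factor by discarding rare transitions follows Qiao et al. (2022). The design in Step 2 below is that of Kiefer and Wolfowitz (1960), and Definition 3 resembles the invariant of Agarwal et al. (2014). The screen is a chi-square test (Ingster and Suslina, 2003). Sampling groups at several scales is Levin's work investment strategy (Goldreich, 2017). Monitoring returns against a promised value appears in Maillard et al. (2013) and Lee et al. (2021).

## Appendix B. Specification of a Phase

The input is $(Q,\alpha)$. Let $g$ be the gap of $Q$ and $\hat\pi$ a greedy policy for $Q$, so that $\hat\pi$ never incurs a gap. Set

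$$\beta:=\frac{\alpha}{1000},\qquad\gamma:=\frac{\beta}{3H\iota^2},\qquad\kappa:=4(S/X)^{1/4}.$$

Every step uses fresh episodes. A phase still running after episode $K$ is cut off.

**Step 1: chart.** Let $n(s,a)$ and $n(s,a,s')$ count the transitions observed in this step. They define the following objects.

- A transition is *charted* if $n(s,a,s')\ge12H^2\iota$. The substochastic kernel $\underline P$ equals $n(s,a,s')/n(s,a)$ on charted transitions and $0$ elsewhere.
- $\mu(s,a):=\min\{1,\,20SH^2\iota/n(s,a)\}$.
- $\mathcal P$ is the set of occupancies $d$ of randomised Markov policies under $\underline P$ with $\langle d,g\rangle\le\alpha$. It is a polytope, and it contains the occupancy of $\hat\pi$.
- For $d\in\mathcal P$, the policy $\pi_d$ follows a Markov policy that induces $d$ until an uncharted transition occurs, and follows $\hat\pi$ afterwards.

While some $d\in\mathcal P$ has $\langle d,\mu\rangle>\beta/H^2$, play $\pi_d$ for one episode and update the counts. Then freeze all these objects.

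**Step 2: fit.** Write $d_h(x,a):=\sum_{s\in\phi^{-1}(x)}d_h(s,a)$. Call $(h,x,a)$ *active* if this is positive for some $d\in\mathcal P$. Let $\bar d\in\mathcal P$ maximise the sum of $\ln d_h(x,a)$ over the active triples, and let $n_{\rm f}:=\lceil25\kappa^2H^4XA\iota/\beta^2\rceil$.

For $h=H,\dots,1$, play $\pi_{\bar d}$ for $n_{\rm f}$ new episodes. Let $Q'_h(x,a)$ be the mean of $r_h+V'_{h+1}(s_{h+1})$ over those with $(\phi(s_h),a_h)=(x,a)$, or $0$ if there are none. We read functions of labels as functions of ground states. Define

$$b_h(x,a):=5H\sqrt{\frac{\iota}{n_{\rm f}\,\bar d_h(x,a)}},\qquad c:=\kappa b+\frac{g}{1000},$$

with $b:=H$ on inactive triples.

**Step 3: audit.** Consider every step $h$, every $\theta\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\theta\le H$, and every power of two $u\in[1,S]$. Set $p:=\gamma/(u\theta)$. Call a set of states *reachable* if a single $d\in\mathcal P$ has $d_h(s)\ge p$ on all of it. Choose an inclusion-maximal family of disjoint reachable sets of size $\lceil u/2\rceil$. Call them *groups*, and let $J$ be their number.

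For every power of two $t\in[1,u]$ with $J\ge u/(4\iota t)$, set

$$q:=\Big\lceil\frac{8\iota A}{t}\Big\rceil,\qquad\tau:=\frac{tq\theta^2}{2A},\qquad\nu_1:=\Big\lceil\frac{12\iota H^2\sqrt{uq}}{\tau}\Big\rceil,\qquad\nu_2:=\Big\lceil\frac{8\iota H^2}{\theta^2}\Big\rceil.$$

Draw $\lceil4\iota^2Jt/u\rceil$ groups uniformly with replacement, and treat each drawn group $G$ as follows.

1. *Probes.* For every $s\in G$, draw $q$ actions uniformly with replacement. Each draw $a$ with $c_h(s,a)\le\theta$ gives a separate probe $(s,a)$. A *sample* of the probe is the value of $r_h+V'_{h+1}(s_{h+1})-Q'_h(s,a)$ after playing $a$ at $s$ at step $h$.
2. *Screen.* If $\nu_1<\nu_2$, collect $2\nu_1$ samples of every probe $i$. Let $Z_i$ and $Z'_i$ be the means of the two halves, and let $W:=\sum_iZ_iZ'_i$.
3. *Inspection.* If $\nu_1\ge\nu_2$ or $W>\tau/4$, collect $\nu_2$ new samples of every probe. Raise an alarm if some mean has absolute value at least $3\theta/4$.

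To collect samples, take a $d$ that makes $G$ reachable and follow $\pi_d$ before step $h$. If all transitions so far were charted and $s_h$ has an unfinished probe, play that probe with probability $p/d_h(s_h)$. Otherwise, and at all later steps, follow $\hat\pi$.

If no alarm is raised, return $Q'$.

## Appendix C. Proofs for Section 3

We draw the successors of each state-action pair in Step 1, and the samples of each probe in Step 3, in advance as independent sequences. This leaves the law of the interaction unchanged. We write $e'$ for the residual of $Q'$ and note that $|e'|\le H$. Since $\alpha\ge K^{-1/2}$, each of $\theta$, $u$ and $t$ takes at most $\iota$ values.

### C.1 Proof of Lemma 1

Telescoping along an episode gives

$$v^\pi=V_1(s_1)-\langle d^\pi,g\rangle+\langle d^\pi,e\rangle.$$

For an optimal policy, this yields $v^*\le V_1(s_1)+\alpha/4$. For $\hat\pi$, it yields $V_1(s_1)\le v^{\hat\pi}+\frac14(\alpha+\Delta(\hat\pi))\le v^*+\alpha/4$. Substituting both bounds back,

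$$|\langle d^\pi,g\rangle-\Delta(\pi)|\le\alpha/2+\Delta(\pi)/4,$$

which gives the two inequalities. ∎

### C.2 The Chart

For $d\in\mathcal P$, let $d^\circ_h(s,a)$ be the true probability that $\pi_d$ visits $s$ and plays $a$ at step $h$ after charted transitions only.

**Lemma 2.** With high probability, the following hold.

- (i) At all times, every $d\in\mathcal P$ has $d/3\le d^\circ\le3d$ and $\langle d^{\pi_d},g\rangle\le3\alpha$. In particular, $\sum_s\max_{d\in\mathcal P}d_h(s)\le3C$.
- (ii) Step 1 lasts $\lesssim S^2A/\alpha$ episodes.
- (iii) After Step 1, every policy $\pi$ and every $f$ with values in $[0,H]$ satisfy
$$\langle d^\pi,f\rangle\le9\Big(1+\frac{\langle d^\pi,g\rangle}{\alpha}\Big)\Big(\beta+\max_{d\in\mathcal P}\langle d,f\rangle\Big).$$

*Proof.* (i) Write $y:=n(s,a,s')$ and $\bar y:=n(s,a)P^*(s'\mid s,a)$. Bernstein's inequality and a union bound over transitions and counts give

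$$|y-\bar y|\le\sqrt{2\bar y\iota}+\iota\le\frac{\bar y}{4H}+3H\iota.$$

On a charted transition, $3H\iota\le y/(4H)$, so $y$ and $\bar y$ agree within a factor $1+1/H$. On an uncharted transition, $\bar y\le20H^2\iota$. The uncharted transitions from $(s,a)$ thus have total probability at most $\mu(s,a)$.

Let $P^\circ$ be $P^*$ restricted to the charted transitions. The occupancies of any Markov policy under $P^\circ$ and $\underline P$ agree within a factor $(1+1/H)^H\le3$. This gives $d/3\le d^\circ\le3d$. Since $\hat\pi$ incurs no gap, $\langle d^{\pi_d},g\rangle=\langle d^\circ,g\rangle\le3\alpha$. The last claim follows from $d\le3d^{\pi_d}$.

(ii) Let $\zeta_k\in[0,H]$ be the sum of $\mu(s_h,a_h)$ over episode $k$. By (i), its conditional mean is at least $\beta/(3H^2)$. At the $j$-th visit to a pair, the count from the start of the episode is at least $j-H$. Hence

$$\sum_k\zeta_k\le SA\big(H+20SH^2\iota(1+\ln HK)\big)\lesssim S^2A.$$

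Let $\mathbb E_k$ be the expectation given the past. We have $\mathbb E_ke^{-\zeta_k/H}\le e^{-\mathbb E_k\zeta_k/(2H)}$, so Ville's inequality gives $\sum_k\mathbb E_k\zeta_k\le2\sum_k\zeta_k+2H\iota$ with high probability. Dividing by $\beta/(3H^2)$ bounds the number of episodes.

(iii) Every policy has the occupancy of a randomised Markov policy, so let $\pi$ be Markov. Let $d^{\circ\pi}$ and $\underline d^\pi$ be its occupancies under $P^\circ$ and $\underline P$. It makes an uncharted transition with probability at most $\langle d^{\circ\pi},\mu\rangle$, and $f$ sums to at most $H^2$ afterwards. Therefore

$$\langle d^\pi,f\rangle\le\langle d^{\circ\pi},f+H^2\mu\rangle\le3\langle\underline d^\pi,f+H^2\mu\rangle.$$

Let $\lambda:=\alpha/(\alpha+3\langle d^\pi,g\rangle)$. Since $\langle\underline d^\pi,g\rangle\le3\langle d^\pi,g\rangle$, the mixture $d:=\lambda\underline d^\pi+(1-\lambda)\underline d^{\hat\pi}$ lies in $\mathcal P$. By the stopping rule, the right-hand side above is at most $(3/\lambda)(\langle d,f\rangle+\beta)$. ∎

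### C.3 The Fit

**Lemma 3.** Every $d\in\mathcal P$ has $\langle d,c\rangle\le2\beta$. With high probability, $|e'|\le\epsilon_{\rm rep}/H+b$ at every step, state and action.

*Proof.* Optimality of $\bar d$ in the direction of $d$ gives $\sum d_h(x,a)/\bar d_h(x,a)\le HXA$, the sum running over the active triples. The total mass of $d$ is at most $H$. By Cauchy–Schwarz,

$$\langle d,b\rangle\le5H^2\sqrt{XA\iota/n_{\rm f}}\le\beta/\kappa.$$

With $\langle d,g\rangle\le\alpha$, this is the first claim.

Fix $(h,x,a)$ and let $m:=n_{\rm f}\bar d_h(x,a)$. If $m<24\iota$, then $b\ge H$ and there is nothing to prove. Otherwise, Lemma 2(i) and the Chernoff bound give at least $m/6$ samples with high probability.

The function $V'_{h+1}$ is fixed before these samples are drawn. Condition on the states and actions at step $h$. By Hoeffding's inequality, $Q'_h(x,a)$ is within $H\sqrt{3\iota/m}\le b$ of an average of the values $(R^*+P^*V'_{h+1})(s,a)$ over states $s$ of the block. Since $V'_{h+1}$ is constant on blocks and lies in $[0,H]$, any two such values differ by at most $\eta_R+\frac12H\eta_P=\epsilon_{\rm rep}/H$. ∎

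### C.4 The Audit

We condition on Steps 1 and 2 and on the events of Lemmas 2 and 3. For a drawn group, let $e_i$ be the value of $e'_h$ at probe $i$, which is the mean of its samples, and let $\Sigma:=\sum_ie_i^2$.

**Lemma 4 (The two tests).** With high probability, every screen satisfies $|W-\Sigma|\le\Sigma/2+\tau/8$, and every mean in an inspection is within $\theta/4$ of its $e_i$. In particular, $\Sigma\ge\tau$ implies $W>\tau/4$, and $W>\tau/4$ implies $\Sigma\ge\tau/12$.

*Proof.* The samples of a probe lie in an interval of length $H$. The claim on inspections is Hoeffding's inequality.

For a screen, write $Z_i=e_i+\xi_i$, $Z'_i=e_i+\xi'_i$ and $\omega:=\iota H^2/(2\nu_1)$. For every fixed vector $w$, Hoeffding's inequality gives $|\sum_iw_i\xi_i|\le\|w\|_2\sqrt\omega$ with probability at least $1-2e^{-\iota}$, and likewise for $\xi'$. There are at most $uq$ probes, so $\|Z'\|_2\le\sqrt\Sigma+\sqrt{\omega uq}$ with high probability. Since $\xi$ is independent of $Z'$,

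$$|W-\Sigma|=\Big|\sum_ie_i\xi'_i+\sum_iZ'_i\xi_i\Big|\le2\sqrt{\omega\Sigma}+\omega\sqrt{uq}\le\frac\Sigma2+3\omega\sqrt{uq}.$$

The choice of $\nu_1$ makes the last term at most $\tau/8$. ∎

**Lemma 5 (Large residuals raise an alarm).** If $\max_{d\in\mathcal P}\langle d,|e'|\rangle>5\beta$, then with high probability the audit does not end without an alarm.

*Proof.* Let $d$ attain the maximum. Let $f_h(s)$ be the largest value of $|e'_h(s,a)|$ among the actions with $|e'_h(s,a)|\ge2c_h(s,a)$, or $0$ if there are none. Then

$$\langle d,|e'|\rangle\le2\langle d,c\rangle+\sum_{h,s}d_h(s)f_h(s).$$

By Lemma 3, some $h$ has $\sum_sd_h(s)f_h(s)>\beta/H=3\iota^2\gamma$.

*A scale that carries the error.* The states with $f_h<\gamma$ contribute at most $\gamma$. Hence, for some $\theta$, the states with $f_h\in[\theta,2\theta)$ contribute more than $2\iota\gamma$, and their mass exceeds $\iota\gamma/\theta$.

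Order these states by decreasing $d_h$. The ranks $u,\dots,2u-1$ have mass at most $u$ times that of rank $u$. So for some power of two $u$, the state of rank $u$ has mass at least $\gamma/(u\theta)=p$. The first $u$ states then form a reachable set $U$. Each $s\in U$ has an action $a_s$ with $|e'_h(s,a_s)|\ge\theta$ and $c_h(s,a_s)\le\theta$.

*A group that meets the error.* Fewer than $\lceil u/2\rceil$ states of $U$ lie outside the groups, since otherwise the family could be enlarged. The groups thus contain at least $u/2$ states of $U$.

Let $J_t$ count the groups with $|G\cap U|\in[t,2t)$. Then $\sum_t2tJ_t\ge u/2$, so $J_t\ge u/(4\iota t)$ for some power of two $t\le u$. The audit uses this $t$, and its draws miss all these groups with probability at most $e^{-\iota}$.

*Probes that meet the error.* In such a group, the number of probes of the form $(s,a_s)$ dominates a $\mathrm{Bin}(tq,1/A)$ variable, whose mean is at least $8\iota$. With probability at least $1-e^{-\iota}$, there are at least $tq/(2A)$ of them, so that $\Sigma\ge\tau$. By Lemma 4, the group is inspected, and any one of these probes raises an alarm. ∎

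**Lemma 6 (Length of the audit).** With high probability, the number of episodes in the audit is

$$\lesssim\frac{D+A\sqrt{XS}+SA\min\{1,\epsilon_{\rm rep}/\alpha\}}{\alpha^2}+\frac S\alpha.$$

*Proof.* There are at most $H\iota^3$ choices of $(h,\theta,u,t)$, so we fix one.

*Samples per state.* Every probe has $b\le\theta/\kappa$. Lemma 3 gives $|e_i|\le\rho\theta$, where

$$\rho:=\frac{\epsilon_{\rm rep}}{H\gamma}+\frac1\kappa.$$

Hence $\Sigma/\tau\le2Au\rho^2/t$. By Lemma 4, $\mathbb 1\{W>\tau/4\}\le12\Sigma/\tau$. The number $\nu$ of samples per probe therefore satisfies

$$\nu\le\min\{3\nu_2,\;2\nu_1+24\nu_2Au\rho^2/t\}.$$

We have $\nu_2\lesssim\theta^{-2}$. If $t\le A$, then $q\lesssim A/t$ and $q\nu\lesssim A/(t\theta^2)$. If $t>A$, then $q\lesssim1$ and $\nu_1\lesssim1+A\sqrt u/(t\theta^2)$. Using $t\le u$, both cases give

$$q\nu\lesssim1+\frac{F}{t\theta^2},\qquad F:=A+\min\{u,\;A\sqrt u+Au\rho^2\}.$$

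*Episodes.* By Lemma 2(i), each episode samples a given unfinished state of the group with probability at least $p/3$. By the Chernoff bound, a drawn group takes $\mathcal O((q\nu+\iota)/p)$ episodes with high probability. At most $8\iota^2Jt/u$ groups are drawn. Since $up\theta=\gamma$, the total is

$$\lesssim\frac Jp+\frac{Jup}{\gamma^2}\,F.\tag{3}$$

*Packing.* The groups contain at least $Ju/2$ distinct states, each with $\max_{d\in\mathcal P}d_h(s)\ge p$. Hence $Ju\le2S$, and Lemma 2(i) gives $Jup\le6C$. Since $up\le1$, we also have $Jup\cdot u\le2S$. The geometric mean of the last two bounds is $Jup\sqrt u\le\sqrt{12CS}$. Therefore

$$Jup\,F\lesssim AC+\min\{S,\;A\sqrt{CS}+SA\rho^2\}\le D+\min\{S,SA\rho^2\}.$$

By the definitions of $\rho$ and $\kappa$, the last term is $\lesssim A\sqrt{XS}+SA\min\{1,\epsilon_{\rm rep}/\alpha\}$. Finally, $J/p=Ju\theta/\gamma\le2SH/\gamma$ and $1/\gamma\lesssim1/\alpha$. Substituting into Eq. (3) proves the claim. ∎

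### C.5 Proof of Proposition 1

(a) The policies of Steps 1 and 2 have $\langle d^\pi,g\rangle\le3\alpha$ by Lemma 2(i). An audit policy incurs expected gap at most $3\alpha$ before step $h$. It plays a probe with probability at most $3up$, and a probe has gap at most $1000\theta$. Its expected gap is thus at most $3\alpha+3000\gamma\le4\alpha$. Lemma 1 gives $\Delta(\pi)\le6\alpha$.

(b) Step 2 lasts $Hn_{\rm f}\lesssim A\sqrt{XS}/\alpha^2$ episodes. Add Lemmas 2(ii) and 6.

(c) If the phase returns $Q'$, Lemma 5 gives $\max_{d\in\mathcal P}\langle d,|e'|\rangle\le5\beta$. By Lemmas 2(iii) and 1, every $\pi$ satisfies

$$\langle d^\pi,|e'|\rangle\le\tfrac{54}{1000}\big(\alpha+\langle d^\pi,g\rangle\big)\le\tfrac1{12}\big(\tfrac32\alpha+\tfrac54\Delta(\pi)\big)\le\tfrac14\big(\tfrac\alpha2+\Delta(\pi)\big).$$

(d) After an alarm, Lemma 4 gives a probe with $|e_i|\ge\theta/2$. Lemma 3 and $\kappa\ge4$ give $|e_i|\le\epsilon_{\rm rep}/H+\theta/4$. Hence $\epsilon_{\rm rep}\ge H\gamma/4=\alpha/(12000\iota^2)$. ∎

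### C.6 Proof of Theorem 1

Run both copies of UCBVI with horizon $K$ and failure probability $\delta/4$. There are at most $\iota$ phases. By induction, each starts from a certified function, so Proposition 1 applies to all of them. By the Azuma–Hoeffding inequality, with high probability every interval $I$ of episodes satisfies

$$\Big|\sum_{k\in I}(Y_k-v^{\pi^k})\Big|\le H\sqrt{K\iota}.\tag{4}$$

Let $\mathcal B$ be the right-hand side of the theorem. We show that each stage has regret $\lesssim\mathcal B$.

*Stage 1.* Sum Proposition 1(a) and (b) over the accuracies $\alpha>B/K$. The regret is

$$\lesssim\frac{DK}B+\frac{A\sqrt{XS}\,K}{B}+\min\Big\{\frac{SAK}B,\;\frac{\epsilon_{\rm rep}SAK^2}{B^2}\Big\}+S^2A.$$

Since $B^2\ge SAK$, the first term is at most $2B$, the second is at most $\sqrt{XAK}\le B$, and the third is at most $\min\{B,\epsilon_{\rm rep}K\}$. The sum is therefore $\lesssim\mathcal B$.

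*Stage 2.* Lemma 1 gives $v^*\le\bar v\le v^*+B/(2K)$. By Eq. (4) and the stopping rule, the regret of this stage is at most $B+2H\sqrt{K\iota}+H\lesssim B$. It is also bounded by Eq. (2), and hence is $\lesssim\mathcal B$.

*Stage 3.* The ground learner has regret $\lesssim B+S^2A$. It suffices to show that $B\lesssim\mathcal B$ whenever this stage is reached. If it is reached by an alarm, Proposition 1(d) gives $B<\alpha K\lesssim\epsilon_{\rm rep}K$. If it is reached from stage 2, then Eq. (4) shows that stage 2 had regret at least $B-K(\bar v-v^*)\ge B/2$. Eq. (2) then gives $B\lesssim\epsilon_{\rm rep}K+\sqrt{XAK}+X^2A$. ∎

### C.7 Proof of Theorem 2

*The family.* Let

$$N:=C-2,\quad L:=\lceil\log_AN\rceil,\quad m:=\lfloor S/(2N)\rfloor,\quad H':=H-L-3,\quad\vartheta:=\frac{256B}{HK}.$$

Then $H'\ge H/2$ and $\vartheta\le\frac12$. Two states $s_+$ and $s_-$ are absorbing. The reward is $1$ at $s_+$ and $0$ elsewhere. The remaining transitions are as follows.

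- At $s_1$, action 1 leads to level $0$ of a deterministic layered graph. Every other action is *safe*. It leads to $s_+$ with probability $(\frac12+\frac\vartheta{32})H'/(H-1)$ and to $s_-$ otherwise, so its value is $(\frac12+\frac\vartheta{32})H'$.
- Level $l\in\{0,\dots,L\}$ has $\lceil N/A^{L-l}\rceil$ states. At levels $l<L$, every action leads to the next level, in such a way that all states are reachable.
- From the $j$-th state of level $L$, every action leads to a uniformly random state of *pool* $j$. The $N$ pools are disjoint and have $m$ states each.
- At a pool state $s$, action $a$ leads to $s_+$ with probability $(1+\vartheta\sigma(s,a))/2$ and to $s_-$ otherwise, where $\sigma(s,a)\in\{-1,0,1\}$. Reaching $s_+$ in this way earns $H'$.

The levels have at most $2N+L+1\le3N$ states, so we have used at most $3+3N+Nm\le S$ states. We pad with unreachable copies of $s_-$.

At each step, the non-absorbing states contribute at most $N$ to the sum in Definition 2, and the absorbing states at most $2$. The state coverability is thus at most $C$.

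The blocks of $\phi$ are $\{s_1\}$, each level, the union of the pools, $\{s_+\}$, and $s_-$ with its copies. There are $L+5$ of them, and $\phi$ is exact for the member $\mathcal M_0$ with $\sigma\equiv0$.

*The alternatives.* Fix a pool $j$ and treat its states independently. With probability $\frac12$, leave the state unchanged. Otherwise, give one uniformly random action a uniformly random sign $\sigma=\pm1$. Let $\mathbb P_j$ be the law of the interaction under this random MDP, and $\mathbb P_0$ its law under $\mathcal M_0$. Let $T_j$ count the episodes that enter pool $j$, and set

$$w:=\max\{A,\;\min\{m,A\sqrt m\}\},\qquad n:=\lfloor w/(128\vartheta^2)\rfloor.$$

Since $w\le SA$ and $\vartheta^2\ge SA/K$, we have $n\le K/2$.

*The first $n$ entries reveal little.* Stop the interaction when the agent is about to enter pool $j$ for the $(n+1)$-th time, or after episode $K$. The stopped history determines whether $T_j>n$. We show that the divergence $\mathrm{KL}$ of $\mathbb P_0$ from $\mathbb P_j$ on this history is at most $1/128$.

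Fix a state $s$ of the pool, and code the successors $s_\pm$ as $y=\pm1$. For each action $a$, let $L_a^\pm:=\prod(1\pm\vartheta y)$, the product running over the $n_a$ outcomes observed at $(s,a)$. Let $\ell_a:=(L^+_a+L^-_a)/2$ and $o_a:=(L^+_a-L^-_a)/2$. Then

$$\ell_a^2-o_a^2=(1-\vartheta^2)^{n_a}.\tag{5}$$

The agent's action probabilities cancel in the likelihood ratio, and the prior is a product over states. Hence

$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_s\Lambda_s,\qquad\Lambda_s:=\frac12+\frac1{2A}\sum_a\ell_a,\qquad\mathrm{KL}=\sum_s\mathbb E_0[-\ln\Lambda_s].$$

Suppose first that $w=A$. By Eq. (5), $\ell_a\ge(1-\vartheta^2)^{n_a/2}$. Jensen's inequality gives

$$-\ln\Lambda_s\le-\frac1{2A}\sum_a\ln\ell_a\le\frac{\vartheta^2}A\sum_an_a.$$

Summing over $s$ yields $\mathrm{KL}\le n\vartheta^2/A\le1/128$.

Suppose now that $w=\min\{m,A\sqrt m\}$. Then $\lambda:=n\vartheta^2/m\le\min\{1,A/\sqrt m\}/128$. A new outcome $y$ at $(s,a)$ adds $\vartheta yo_a$ to $\ell_a$ and $\vartheta y\ell_a$ to $o_a$. Under $\mathbb P_0$, each entry lands at $s$ with probability $1/m$, whatever the past, and $y$ is a fair sign.

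Let $M_i$ be the expectation of $\sum_ao_a^2$ after $i$ entries, with all variables frozen if fewer occur. Whichever action the agent chooses, Eq. (5) gives $\ell_a^2\le1+\sum_{a'}o_{a'}^2$. Therefore

$$M_{i+1}\le M_i+\frac{\vartheta^2}m(1+M_i).$$

Since $M_0=0$, we obtain $M_i\le e^\lambda-1\le2\lambda$ for $i\le n$.

The process $\Lambda_s$ is a martingale with mean $1$, whose increment at entry $i+1$ has second moment at most $\vartheta^2M_i/(4A^2m)$. Thus $\mathbb E_0(\Lambda_s-1)^2\le\lambda^2/(2A^2)$. We have $\Lambda_s\ge\frac12$, and $-\ln x\le1-x+(x-1)^2$ for $x\ge\frac12$. Hence $\mathrm{KL}\le m\lambda^2/(2A^2)\le1/128$.

In both cases, Pinsker's inequality gives

$$|\mathbb P_j(T_j>n)-\mathbb P_0(T_j>n)|\le\tfrac1{16}.$$

*A protected agent enters every pool often.* Suppose that $\mathbb P_0(T_j>n)\le\frac1{16}$, so that $\mathbb P_j(T_j>n)\le\frac18$. Let $f\in[0,1]$ be the fraction of states of pool $j$ that have an action with sign $+1$. Then $\mathbb E_jf=\frac14$ and $v^*\ge(\frac12+\frac{f\vartheta}2)H'$.

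The agent's route is determined before any random transition of the episode. A route that avoids pool $j$ has value at most $(\frac12+\frac\vartheta{32})H'$, and no route has value above $v^*$. Therefore

$$\mathbb E_j\mathfrak R_K\ge(K-n)H'\,\mathbb E_j\Big[\Big(\frac{f\vartheta}2-\frac\vartheta{32}\Big)^+\mathbb 1\{T_j\le n\}\Big]\ge\frac{KH}4\Big(\frac\vartheta{16}-\frac\vartheta{32}\Big)=2B.$$

This contradicts the assumed bound on the family. Hence every pool has $\mathbb E_0T_j\ge(n+1)/16\ge w/(2^{11}\vartheta^2)$.

*The regret on $\mathcal M_0$.* Each entry into a pool loses $H'\vartheta/32$ against the safe action. Thus

$$\mathbb E_0\mathfrak R_K\ge\frac{H\vartheta}{64}\cdot\frac{Nw}{2^{11}\vartheta^2}=\frac{H^2K\,Nw}{2^{25}B}.$$

Since $N\ge C/2$ and $Nm\ge S/4$,

$$Nw\ge\tfrac12\big(AC/2+\min\{S/4,\;A\sqrt{CS/8}\}\big)\ge D/8,$$

which proves the theorem. ∎

## Appendix D. Proof of Theorem 3

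*Thinning the sequence.* Discard every candidate whose number $X$ of blocks has $X^4A>K$. Among the remaining candidates with $X\in[2^l,2^{l+1})$, keep only the finest, for each $l$. Call the kept candidates $\phi_1,\dots,\phi_M$, with sizes $X_1<\dots<X_M$. All sizes are at most $K$, so we define $\iota$ with $K$ in place of $S$. Then $M\le\iota$.

If $(X^\dagger)^4A>K$, the theorem follows from $\mathfrak R_K\le HK$, whatever the agent does. Otherwise some kept candidate $\phi_*$ refines $\phi^\dagger$ and has size $X_*\in[X^\dagger,2X^\dagger)$. We also write $*$ for its index.

For $j\ge*$, states with the same label under $\phi_j$ have the same rewards and the same next-state laws. The labels of $\phi_j$ therefore form an MDP $\mathcal M_j$, with optimal value $v^*$ and state coverability at most $X^\dagger$. The candidate $\phi_*$ induces an exact abstraction of $\mathcal M_j$.

*The agent.* The agent proceeds in rounds $i=1,\dots,M$, each with fresh data. Round $i$ has one *verifier* for every $j\ge i$. Verifier $j$ runs stage 1 of the auditing agent with the labels of $\phi_j$ as ground states and $\phi_i$ as the abstraction, until $\alpha\le\alpha_j:=\sqrt{X_jA/K}$. Appendix B defines its behaviour on any data, also when these labels are not Markov.

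The unfinished verifiers take turns, one episode each, and each uses only its own episodes. When all have finished, the agent plays the greedy policy of verifier $i$.

Let $\bar v_{j,k}:=V_1(s_1)+\alpha/4$, for the pair $(Q,\alpha)$ that verifier $j$ holds at episode $k$. The round ends when a verifier raises an alarm, or when for some $j\ge i$

$$\sum_k(\bar v_{j,k}-Y_k)>\Xi\sqrt{X_jAK}.\tag{6}$$

The sum runs over all episodes of the round so far, and $\Xi$ is a polynomial in $H$ and $\iota$ fixed below. If round $M$ ends, the agent plays arbitrarily.

*Every round $i\le*$ has small regret.* Verifier $*$ takes part in the round and acts on the MDP $\mathcal M_*$. Proposition 1(c) and Lemma 1 give $\bar v_{*,k}\ge v^*$ throughout. By Eqs. (4) and (6), the regret of the round is at most

$$\Xi\sqrt{X_*AK}+H\sqrt{K\iota}+H,\tag{7}$$

whatever the other verifiers play.

*Round $*$ does not end.* Every verifier $j$ of this round acts on $\mathcal M_j$ with an exact abstraction. By Proposition 1(d), none raises an alarm. The audit number of $\mathcal M_j$ is at most $2A\sqrt{X_*X_j}$. Let $n_{j,\alpha}$ be the length of the phase of verifier $j$ at accuracy $\alpha$. Proposition 1(b) and $X_j^4A\le K$ give

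$$\sum_\alpha\alpha\,n_{j,\alpha}\lesssim\frac{A\sqrt{X_*X_j}}{\alpha_j}+X_j^2A\le2\sqrt{X_*AK}.$$

By Proposition 1(a), all verifiers together have regret $\lesssim\sqrt{X_*AK}$. By Lemma 1, the final greedy policy adds at most $K\alpha_*=\sqrt{X_*AK}$.

Lemma 1 also gives $0\le\bar v_{j,k}-v^*\le\alpha/2$. A phase of verifier $j$ spans at most $Mn_{j,\alpha}$ episodes of the round, and after its last phase $\alpha\le\alpha_j$. Hence

$$\sum_k(\bar v_{j,k}-v^*)\le M\sum_\alpha\alpha\,n_{j,\alpha}+K\alpha_j\lesssim\sqrt{X_jAK}.$$

Adding the regret of the round and Eq. (4), the left-hand side of Eq. (6) is $\lesssim\sqrt{X_jAK}$ at all times. The hidden factor does not depend on $\Xi$, and we take $\Xi$ equal to it. Then Eq. (6) never holds in round $*$.

With probability at least $1-\delta$, the agent thus plays at most $\iota$ rounds, each with regret bounded by Eq. (7). Since $X_*<2X^\dagger$, the theorem follows. ∎
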